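# Asymptotically efficient regression estimates for all power losses under a variance bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function at a point when the errors are known only to be independent and centred, with variances at most $\sigma^2$. For every loss $|x|^r$, $r\ge1$, we find the sharp constant of the local minimax risk and construct an estimate that attains it. The constant equals the Gaussian one. This holds even for $r>2$, where the errors need not have an $r$-th moment and kernel estimates have infinite risk. For $r=1$ and for every $r>2$ we also prove that no estimate is efficient for all $\sigma$ at once.

**Key words:** asymptotic efficiency, heavy tails, infinitely divisible laws, local risk, minimax, nonparametric regression.

**AMS Subject Classification:** primary 62G08; secondary 62G20, 62G35, 60E15.

# 1 Introduction

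Galtchouk and Pergamenshchikov (2006) found the sharp minimax constant for estimating a regression function at a point over weak Hölder vicinities. Their loss is the absolute error, and their errors are i.i.d. with variance $\sigma^2$ and a uniformly bounded moment of order $2+\epsilon$. In that setting the local average is efficient. The method was carried over to heteroscedastic regression under the same moment condition by Brua (2007), to autoregression by Arkoun and Pergamenchtchikov (2008), and to diffusions by Galtchouk and Pergamenshchikov (2014).

Later work on unknown noise has taken two directions. For smooth error densities, Young, Shah and Samworth (2026) adapt to the Fisher information and come within an explicit factor of the minimax quadratic risk on Hölder balls. For heavy-tailed errors, optimal rates are known [see Ben-Hamou and Guyader (2023), Li and Neykov (2026) and, for vector means, Aden-Ali et al. (2026)]. Sharp constants under a variance condition alone are known for the deviations of estimates of a mean [Catoni (2012), Lee and Valiant (2022); see also van Parys and Zwart (2026)]. These sub-Gaussian bounds become sharp as the confidence level tends to one. They do not give the exact value of a moment of the error.

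This paper determines that value. We take the supremum of the risk over all independent centred errors with variances at most $\sigma^2$. No higher moment, density, symmetry or common distribution is assumed. We prove that for **every** $r\ge1$ the normalized local minimax risk for the loss $|x|^r$ tends to
$$\mathbf E|\eta|^r,\qquad \eta\sim\mathcal N(0,\sigma^2/2).$$
Theorem 5.1 of Galtchouk and Pergamenshchikov (2006) gives this constant for $r=1$ and a subclass of these errors. For $r=2$ the result is elementary. For $r>2$ it says that two moments of the noise suffice to match the $r$-th moment of the best Gaussian estimate, with no loss in the constant. We have not found this in the literature even for a constant regression function.

The obstacle is that the central limit theorem is not uniform over our class. A few large errors can carry a fixed share of the variance, so the limit laws are infinitely divisible and need not be normal. Damping large observations reduces the variance, but it creates a bias of the same order as the stochastic error. We therefore need an exact inequality showing that the gain covers the bias for every limit law.

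Damping by an influence function scaled with $\sigma$ is Catoni's idea, and a one-step correction of a robust pilot is used by Lee and Valiant. Our contribution is the inequality (4.5) for the resulting limit laws. For $r\le4$ its proof starts from the Fourier formulas for absolute moments [von Bahr (1965), Haagerup (1981)]. For $r>4$ it starts from the Laplace formula [see Pinelis (2011)] and uses a factorization of the Laplace exponent that is special to the inverse hyperbolic sine.

Section 2 defines the noise class and the risk. Sections 3 and 4 contain the lower and upper bounds. Section 5 shows that the estimate has to depend on $\sigma$. The analytic lemmas are proved in the Appendix.

# 2 Statement of the problem

We observe
$$y_k=S(x_k)+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n,\tag{2.1}$$
and estimate $S(z_0)$ for a fixed $z_0\in(0,1)$. The law of $(\xi_1,\dots,\xi_n)$ belongs to the class
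$$\mathcal P_\sigma=\{\xi_1,\dots,\xi_n\text{ independent},\ \mathbf E\xi_k=0,\ \mathbf E\xi_k^2\le\sigma^2\}.$$

Fix $\beta>1$ and $L>0$, and put
$$h=n^{-1/(2\beta+1)},\qquad \varphi_n=h^{-\beta}=\sqrt{nh},\qquad \Omega_n(f)=\int_{-1}^1\big(f(z_0+hu)-f(z_0)\big)\,du .$$
For $\delta\ge0$ we use the vicinities of Galtchouk and Pergamenshchikov (2006),
$$\mathcal U_{\delta,n}=\{S_0+D:\ D\in C^1,\ \sup|D'|\le L,\ |\Omega_n(D)|\le\delta/\varphi_n\}.$$
Throughout, the centre $S_0$ is Lipschitz on $[0,1]$ and satisfies
$$\varphi_n\Omega_n(S_0)\to0.\tag{2.2}$$
For $r\ge1$ the local risk of an estimate $\tilde S_n$ is
$$\mathcal R^{r,\sigma}_{\delta,n}(\tilde S_n)=\sup_{\mathcal P_\sigma}\ \sup_{S\in\mathcal U_{\delta,n}}\varphi_n^r\,\mathbf E|\tilde S_n-S(z_0)|^r .$$

We write $Z$ for a standard normal variable, $m_r=\mathbf E|Z|^r$, $\eta=\sigma Z/\sqrt2$ and $\|X\|_r=(\mathbf E|X|^r)^{1/r}$. Constants $C$ do not depend on $n$, $S$ or the noise law.

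**Remark 2.1.** Let $1<\beta<2$. By Taylor's formula, (2.2) holds if $S_0'(x)-S_0'(z_0)=o(|x-z_0|^{\beta-1})$. This is the "zero-constant" condition of the paper just cited.

**Remark 2.2.** The local average is not efficient on $\mathcal P_\sigma$, even for i.i.d. errors. For $r>2$ its risk is infinite. For $r=1$, let $q$ be the number of averaged observations, and take centred Bernoulli errors with success probability $1/(2q)$, scaled to variance $\sigma^2$. A Poisson variable with mean $1/2$ has mean absolute deviation $e^{-1/2}$. Hence the limiting risk is at least $\sigma/\sqrt e$, whereas $\mathbf E|\eta|=\sigma/\sqrt\pi$.

# 3 Lower bound

**Theorem 3.1.** *For all $r\ge1$ and $\delta\ge0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde S_n}\mathcal R^{r,\sigma}_{\delta,n}(\tilde S_n)\ge\mathbf E|\eta|^r .$$

**Proof.** We use a Gaussian subfamily, as in Galtchouk and Pergamenshchikov (2006). Take $V\in C^1$ supported in $[-1,1]$ with $V(0)=1$ and $\int V=2$. Such a $V$ can be chosen with $\int V^2$ arbitrarily close to $2$. Put
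$$S_u(x)=S_0(x)+u\varphi_n^{-1}V\big((x-z_0)/h\big),\qquad |u|\le b,$$
where $b>1$. Since $\Omega_n(S_u-S_0)=0$ and $\varphi_nh\to\infty$, these functions belong to $\mathcal U_{0,n}$ for large $n$.

With $\mathcal N(0,\sigma^2)$ errors this family has a sufficient statistic with law $\mathcal N(u,s_n^2)$, where $s_n^2\to\sigma^2/\int V^2$. Let $p_n$ be the density of $s_nZ$. The Bayes risk for the uniform prior on $[-b,b]$ is at least
$$\frac1{2b}\int_{|t|\le b-\sqrt b}\ \inf_d\int_{|u-t|\le\sqrt b}|d-u|^rp_n(u-t)\,du\,dt=(1-b^{-1/2})\,\mathbf E|s_nZ|^r\mathbf 1_{\{|s_nZ|\le\sqrt b\}},$$
because by symmetry and convexity the infimum is attained at $d=t$. Let $n\to\infty$, then $b\to\infty$, then $\int V^2\to2$. $\square$

# 4 Upper bound

Let $J=\{k:|x_k-z_0|\le h\}$ and $q=|J|$, so that $q/\varphi_n^2\to2$. Let $\check S_n$ be the lower sample median of $(y_k)_{k\in J}$. Define
$$\hat S_n=\check S_n+\frac{\sigma}{\sqrt q}\sum_{k\in J}\psi\Big(\frac{y_k-\check S_n}{\sigma\sqrt q}\Big),\qquad
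\psi(x)=\begin{cases}\dfrac{x}{1+x^2},&1\le r\le4,\\[2mm] \dfrac{\operatorname{arsinh}(\sqrt r\,x)}{\sqrt r},&r>4.\end{cases}\tag{4.1}$$
In both cases
$$|\psi(x)|\le|x|,\quad |\psi'(x)-1|\le C\min(1,x^2),\quad |\psi(x)-x|\le Cx^2,\quad e^{\pm\psi(x)}\le1\pm x+Cx^2.\tag{4.2}$$

**Theorem 4.1.** *For all $r\ge1$ and $\delta\ge0$, the estimate (4.1) satisfies*
$$\limsup_{n\to\infty}\mathcal R^{r,\sigma}_{\delta,n}(\hat S_n)\le\big(\|\eta\|_r+\delta/2\big)^r .$$
*Together with Theorem 3.1, this shows that it is asymptotically efficient:*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R^{r,\sigma}_{\delta,n}(\hat S_n)=\lim_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\tilde S_n}\mathcal R^{r,\sigma}_{\delta,n}(\tilde S_n)=\mathbf E|\eta|^r .$$

**Proof.** All bounds below are uniform in $S$ and in the noise law. Put $\bar S=q^{-1}\sum_{k\in J}S(x_k)$. The functions $S$ have a common Lipschitz constant, so $\bar S-S(z_0)=\Omega_n(S)/2+O(1/n)$. By (2.2),
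$$\varphi_n|\bar S-S(z_0)|\le\delta/2+o(1).\tag{4.3}$$

Set $v_k=\xi_k/(\sigma\sqrt q)$, $e_k=(S(x_k)-\check S_n)/(\sigma\sqrt q)$ and $e_*=\max_{k\in J}|e_k|$. Then
$$\frac{\sqrt q}{\sigma}(\hat S_n-\bar S)=Y_n+\Delta_n,\qquad Y_n=\sum_{k\in J}\psi(v_k),\qquad \Delta_n=\sum_{k\in J}\int_0^{e_k}\big(\psi'(v_k+u)-1\big)\,du .$$
By (4.2),
$$|\Delta_n|\le Ce_*\Big(\sum_{k\in J}\min(1,v_k^2)+qe_*^2\Big).$$
The sum has independent terms in $[0,1]$ and mean at most $1$, so each of its moments is bounded.

If $|\check S_n-S(z_0)|>t+Ch$, then $|\xi_k|>t$ for at least $q/2$ indices in $J$. For $t\ge\sigma$, Chebyshev's inequality and a union bound show that this has probability at most $(2\sigma/t)^q$. Thus each moment of $\sqrt q\,e_*$ is bounded for large $n$, and $\|\Delta_n\|_r=O(q^{-1/2})$. In view of (4.3), it remains to prove that $\mathbf E|Y_n|^r\le m_r+o(1)$.

For a probability measure $\rho$ on $\mathbf R$, let $X_\rho$ be the infinitely divisible variable with
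$$\mathbf Ee^{itX_\rho}=\exp\int\frac{e^{it\psi(x)}-1-itx}{x^2}\,\rho(dx).\tag{4.4}$$
The integrand is $-t^2/2$ at $x=0$. Lemmas 6.2 and 6.4 show that
$$\mathbf E|X_\rho|^r\le m_r\qquad\text{for every }\rho .\tag{4.5}$$

Let $f_k(t)=\mathbf Ee^{it\psi(v_k)}$, and let $Y_n^*$ be the compound Poisson variable with characteristic function $\exp\sum_{k\in J}(f_k-1)$. By (4.2), $|f_k(t)-1|\le C(|t|+t^2)/q$. Hence for each $t$,
$$\big|\mathbf Ee^{itY_n}-\mathbf Ee^{itY_n^*}\big|\le\sum_{k\in J}|f_k(t)-1|^2\to0 .$$
Also by (4.2), $\mathbf Ee^{|Y_n|}$ and $\mathbf Ee^{|Y_n^*|}$ are bounded. So along any sequence of noise laws, every subsequence has a further subsequence on which $Y_n$ and $Y_n^*$ converge to a common law, together with their absolute moments. Therefore $\mathbf E|Y_n|^r-\mathbf E|Y_n^*|^r\to0$ uniformly.

Let $\nu$ be the sum of the laws of the $v_k$, $k\in J$. Then $\int x\,d\nu=0$ and $w=1-\int x^2d\nu\ge0$. If $Z$ is independent of $Y_n^*$, then $Y_n^*+\sqrt wZ$ has the law (4.4), with $\rho$ equal to $x^2\nu(dx)$ plus an atom of mass $w$ at zero. Jensen's inequality and (4.5) give $\mathbf E|Y_n^*|^r\le m_r$. $\square$

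**Remark 4.1.** The same proof applies to $q$ independent observations with a common mean $\mu$ and variances at most $\sigma^2$. For every $r\ge1$ it gives
$$\lim_{q\to\infty}q^{r/2}\inf_{\tilde\mu}\sup\mathbf E|\tilde\mu-\mu|^r=\sigma^rm_r .$$

# 5 Case of unknown variance bound

The estimate (4.1) uses $\sigma$. For $r=2$ this can be avoided by taking the local average. For the absolute error and for all $r>2$ it cannot.

**Theorem 5.1.** *Let $r=1$ or $r>2$. For every sequence of estimates $\tilde S_n$ there is $\sigma>0$ such that*
$$\limsup_{n\to\infty}\mathcal R^{r,\sigma}_{0,n}(\tilde S_n)>(\sigma^2/2)^{r/2}m_r .$$

**Proof.** Suppose that the reverse inequality holds for all $\sigma$. Put $h_1=h^{(1+\beta)/2}$. Choose $V_n\in C^1$ with $0\le V_n\le1$ and $|V_n'|\le2/h_1$, equal to $1$ for $|x-z_0|\le h$ and to $0$ for $|x-z_0|\ge h+h_1$. Then $N=\sum_kV_n(x_k)\sim2\varphi_n^2$. For fixed $\theta>0$, the function $S=S_0+\theta V_n/\sqrt N$ belongs to $\mathcal U_{0,n}$ when $n$ is large.

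Let $B_k$ be independent Poisson variables with means $\theta V_n(x_k)/N$, and put $\xi_k=\sqrt N(B_k-\mathbf EB_k)$. This noise belongs to $\mathcal P_{\sqrt\theta}$, and $y_k=S_0(x_k)+\sqrt NB_k$. The sum $K=\sum_kB_k$ is sufficient for $\theta$ and is Poisson with mean $\theta$. Define
$$d_n(j)=\mathbf E\big[\sqrt N(\tilde S_n-S_0(z_0))\mid K=j\big].$$
By Jensen's inequality, $\limsup_n\mathbf E_\theta|d_n(K)-\theta|^r\le m_r\theta^{r/2}$ for every $\theta$. In particular, for each $j$ the sequence $d_n(j)$ is eventually bounded. A diagonal subsequence and Fatou's lemma give a function $d$ with
$$\mathbf E_\theta|d(K)-\theta|^r\le m_r\theta^{r/2}\qquad\text{for all }\theta>0.\tag{5.1}$$
Lemma 6.5 shows that no such function exists. $\square$

**Remark 5.1.** This proof uses errors that are not identically distributed, and we do not claim Theorem 5.1 for the i.i.d. subclass. We also leave open whether $\sigma$ is needed when $1<r<2$.

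# 6 Appendix

Put $G(y)=\mathbf E|Z+y|^r$. This function is smooth, even and convex. Gaussian integration by parts gives
$$G''(y)+yG'(y)=rG(y).\tag{6.1}$$
For $t>0$ define
$$d_a(t)=\frac{t^2}2-\frac{1-\cos at}{a^2}\quad(d_0=0),\qquad F(d)=2(e^d-1)-3d .$$
Then $0\le d_a(t)\le\min(t^2/2,\,a^2t^4/24)$. For $1\le r<2$, let $\langle\cdot\rangle_r$ denote the mean over $t>0$ with respect to the probability density proportional to $t^{1-r}e^{-t^2/2}$.

**Lemma 6.1.** *For $1\le r<2$ and all $a$, we have $\langle t^{-2}F(d_a)\rangle_r\le7a^2/24$.*

**Proof.** We may assume $a>0$. First let $r=1$. Use the identity $\sum_{k\in\mathbf Z}(w+2\pi k)^{-2}=1/(4\sin^2(w/2))$, integrate by parts, and substitute $t=2a^{-1}\sin(w/2)$. This gives
$$\int_0^\infty\frac{1-e^{-(1-\cos at)/a^2}}{t^2}\,dt=\frac1a\int_0^\pi\cos^2\frac w2\;e^{-(1-\cos w)/a^2}dw=\int_0^{2/a}\sqrt{1-\frac{a^2t^2}4}\;e^{-t^2/2}dt .$$
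Since $\int_0^\infty(1-e^{-t^2/2})t^{-2}dt=\sqrt{\pi/2}$, it follows that
$$\ell:=\big\langle t^{-2}(e^{d_a}-1)\big\rangle_1=1-\mathbf E\sqrt{(1-a^2Z^2/4)_+}=\frac{a^2}4\,\mathbf E\,Z^2k\Big(\frac{a^2Z^2}4\Big),$$
where $k(u)=\big(1-\sqrt{(1-u)_+}\big)/u$. Splitting the integral at $u=1$, we find
$$\int_0^\infty\Big(k(u)-\frac12\Big)_+\frac{du}u=\Big(\ln2-\frac12\Big)+\Big(\frac12-\frac{\ln2}2\Big)=\frac{\ln 2}2 .$$
As $t^3e^{-t^2/2}\le(3/e)^{3/2}$, we obtain
$$\mathbf EZ^2k(a^2Z^2/4)\le\frac12+\sqrt{\frac2\pi}\Big(\frac3e\Big)^{3/2}\frac{\ln2}4<0.661<\frac23 .$$
Thus $\ell\le\min(a^2/6,1)$. Since also $d_a\ge a^2t^4/24-a^4t^6/720$,
$$\langle t^{-2}F(d_a)\rangle_1\le\min\Big(\frac{a^2}3,2\Big)-\frac{a^2}8\Big(1-\frac{a^2}{10}\Big)_+ .$$
The right side is at most $17a^2/60$ for $a^2\le6$, at most $139/80$ for $6\le a^2\le7$, and at most $2$ for $a^2\ge7$. In each case it is at most $7a^2/24$.

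Now let $1<r<2$. Write $t^{-2}F(d_a)=(d_a/t)^2\,F(d_a)/d_a^2$. The function $d_a$ is convex and vanishes at zero, so $d_a$ and $d_a/t$ increase with $t$. The function $F(d)/d^2=2(e^d-1-d)/d^2-1/d$ increases with $d$. Hence $t^{-2}F(d_a)$ increases once it is positive.

It follows that $t^{-2}F(d_a)-7a^2/24$ changes sign once, from minus to plus, at some $t_*>0$. Its integral against $t^{1-r}e^{-t^2/2}$ is therefore at most $t_*^{1-r}$ times its integral against $e^{-t^2/2}$. The latter is nonpositive by the case $r=1$. $\square$

**Lemma 6.2.** *Inequality (4.5) holds for $1\le r\le4$.*

**Proof.** Let $g=1/(1+x^2)$. Then $\psi=xg$, $\psi^2=g(1-g)\le1/4$ and $(\psi-x)/x^2=-\psi$. So $X=X_\rho$ has mean $b=-\int\psi\,d\rho$ and cumulants $\kappa_j=\int g^2\psi^{j-2}d\rho$ for $j\ge2$. Write $s^2=\kappa_2$ with $0<s\le1$. By the Cauchy–Schwarz inequality,
$$b^2\le\int(g-g^2)\,d\rho\le s-s^2 .$$

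Suppose first that $s<1/2$. Then $\mathbf EX^2\le s<2/\pi=m_1^2$, which settles $r\le2$. The range $2\le r\le4$ follows from
$$\mathbf EX^4=\kappa_4+4\kappa_3b+3s^4+6s^2b^2+b^4\le\frac{1+4+3+6+1}{16}<1 .$$

From now on $s\ge1/2$. Then
$$s^3(1-s)+\frac{s(3-4s)}2(g^2-s^2)-g^3(1-g)=(g-s)^2\Big(g^2+(2s-1)g+s^2-\frac s2\Big)\ge0 .$$
Integrating with respect to $\rho$ gives $\kappa_4\le s^3(1-s)$.

Put $Y=X/s$, $\mu=b/s$ and $\theta=(1-s)/s$. Let $\tilde\rho$ be the image of the probability measure $s^{-2}g^2\rho$ under $x\mapsto a=\psi(x)/s$. We have shown that $\mu^2\le\theta$ and $\int a^2d\tilde\rho\le\theta$. For $t>0$,
$$\operatorname{Re}\mathbf Ee^{itY}=e^{-t^2/2+d}\cos(\mu t+B),\qquad d=\int d_a(t)\,d\tilde\rho,\qquad B=\int\frac{\sin at-at}{a^2}\,d\tilde\rho,$$
and $|B|\le\sqrt\theta\,t^3/6$. Since $1/s=1+\theta$, we must prove
$$\mathbf E|Y|^r\le(1+\theta)^rm_r.\tag{6.2}$$

*The case $1\le r<2$.* We use $|y|^r=C_r\int_0^\infty(1-\cos ty)t^{-1-r}dt$. Apply this to $\sqrt vZ$ and differentiate at $v=1$ to get $C_r\int_0^\infty t^{1-r}e^{-t^2/2}dt=rm_r$. Therefore
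$$\mathbf E|Y|^r=m_r+rm_r\big\langle t^{-2}\big(1-e^d\cos(\mu t+B)\big)\big\rangle_r .$$

The even function $\ln(2+\cos y)+y^2/6$ has second derivative $(1-\cos y)^2/(3(2+\cos y)^2)\ge0$. Hence $(2+\cos y)e^d\ge3e^{d-y^2/6}\ge3+3d-y^2/2$, that is,
$$1-e^d\cos y\le y^2/2+F(d).$$
Now $F$ is convex, $\langle t^2\rangle_r\le1$ and $\langle t^4\rangle_r\le3$. Jensen's inequality and Lemma 6.1 give
$$\big\langle t^{-2}\big(1-e^d\cos(\mu t+B)\big)\big\rangle_r\le\frac\theta2\big\langle(1+t^2/6)^2\big\rangle_r+\frac{7\theta}{24}\le\frac{17\theta}{24}+\frac{7\theta}{24}=\theta .$$
Since $1+r\theta\le(1+\theta)^r$, this proves (6.2).

*The case $2<r<4$.* Now $|y|^r=C_r\int_0^\infty(\cos ty-1+t^2y^2/2)t^{-1-r}dt$ with another constant $C_r>0$. The variables $Y$ and $Z+\mu$ have the same second moment, so
$$\mathbf E|Y|^r-G(\mu)=C_r\int_0^\infty e^{-t^2/2}\big[e^d\cos(\mu t+B)-\cos\mu t\big]t^{-1-r}dt .$$
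We have $0\le d\le\min(t^2/2,\theta t^4/24)$. By Taylor's formula and the convexity of the exponential, the bracket is at most
$$e^d-1+|\mu tB|+\frac{B^2}2\le\theta\Big(\frac{t^2}{12}(e^{t^2/2}-1)+\frac{t^4}6+\frac{t^6}{72}\Big).$$

Differentiate the formula for $\mathbf E|\sqrt vZ|^r$ once, twice and three times at $v=1$. This shows that the integrals of $t^2(1-e^{-t^2/2})$, $t^4e^{-t^2/2}$ and $t^6e^{-t^2/2}$ against $C_rt^{-1-r}dt$ are $rm_r$, $r(r-2)m_r$ and $r(r-2)(4-r)m_r$. Thus
$$\mathbf E|Y|^r-G(\mu)\le r\theta m_r\Big(\frac1{12}+\frac{r-2}6+\frac{(r-2)(4-r)}{72}\Big)\le\frac{r\theta}2m_r .$$

The function $G''(y)=r(r-1)\mathbf E|Z+y|^{r-2}$ increases on $y\ge0$, so $G'\le yG''$ there. By (6.1), $G'/G\le ry/(1+y^2)$ for $y\ge0$. Hence $G(\mu)\le wm_r$, where $w=(1+\theta)^{r/2}$. As $r\theta/2\le w-1$, we get $\mathbf E|Y|^r\le(2w-1)m_r\le w^2m_r$, which is (6.2).

All moments of $Y$ are finite, so the cases $r=2$ and $r=4$ follow by continuity in $r$. $\square$

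For $r\ge4$ put
$$N_r=\frac{\pi r^{r/2}e^{-r/2}m_r}{\Gamma(r+1)}=\frac{\pi\,(r/(2e))^{r/2}}{\Gamma(r/2+1)},\qquad\omega(y)=\int_0^1ue^{-uy}du,$$
$$I_j(r)=\frac{2r}{N_r}\int_{\mathbf R}\frac{\tau^{2+2j}(1+\tau^2/4)}{(1+\tau^2)^{(r+1)/2}}\;\omega\Big(\frac{r\tau^2}2\Big)d\tau,\qquad j=0,1 .$$

**Lemma 6.3.** *The functions $I_0(r)/r$, $I_1(r)$ and $I_0(r)+I_1(r)$ decrease on $[4,\infty)$. Moreover, $I_0(4)<0.95$ and $I_1(4)<0.83$.*

**Proof.** Substitute $t=\sqrt r\,\tau$. Each of the three functions takes the form
$$\frac2{\sqrt rN_r}\int_{\mathbf R}t^2\omega(t^2/2)\Big(1+\frac{t^2}{4r}\Big)\Big(1+\frac{t^2}r\Big)^{-r/2}\chi\,dt,$$
with $\chi$ equal to $(r^2+rt^2)^{-1/2}$, $t^2(r^2+rt^2)^{-1/2}$ and $(1+t^2/r)^{1/2}$ respectively. Every factor in the integrand is nonincreasing in $r$. Also $\sqrt rN_r$ increases, because the remainder in Stirling's formula for $\ln\Gamma$ decreases (Binet's formula). This proves the monotonicity.

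Let $r=4$, $w=1/(1+\tau^2)$ and $f=1-(1+2\tau^2)e^{-2\tau^2}$. Then
$$I_j(4)=\frac{e^2}\pi\int_{\mathbf R}\tau^{2j-2}(1+\tau^2/4)\,w^{5/2}f\,d\tau .$$
We use the modified Bessel values $b_0=eK_0(1)=1.144463\ldots$ and $b_1=eK_1(1)=1.636153\ldots$ [Abramowitz and Stegun (1964), Table 9.8].

Put $k(a)=\int_{\mathbf R} w^ae^{-2\tau^2}d\tau$. The substitution $\tau=\sinh(u/2)$ gives $k(1/2)=b_0$ and $k(-1/2)=(b_0+b_1)/2$. Integrating the derivative of $\tau w^ae^{-2\tau^2}$ gives
$$2a\,k(a+1)=4k(a-1)-(5-2a)k(a).$$
Hence $k(3/2)=2b_1-2b_0$ and $k(5/2)=(8b_0-4b_1)/3$. It follows that
$$\int w^{3/2}f\,d\tau=2-4b_0+2b_1,\qquad\int w^{5/2}f\,d\tau=\frac{4+20b_0-16b_1}3 .$$
Integration by parts and the same substitution give
$$\int\tau^{-2}w^{1/2}f\,d\tau=-2+8\int\tau^2\sqrt{1+\tau^2}\,e^{-2\tau^2}d\tau=2b_1-2 .$$
Finally, $\tau^{-2}w^{5/2}=\tau^{-2}w^{1/2}-w^{3/2}-w^{5/2}$ and $\tau^2w=1-w$. We obtain
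$$I_0(4)=\frac{e^2}\pi(4b_1-b_0-5)=0.941\ldots,\qquad I_1(4)=\frac{e^2}\pi\Big(\frac32+4b_0-\frac72b_1\Big)=0.826\ldots\qquad\square$$

**Lemma 6.4.** *Inequality (4.5) holds for $r>4$.*

**Proof.** Put $X=X_\rho$, $\lambda=\sqrt r$ and $p=p(x)=\lambda\psi(x)$, so that $\lambda x=\sinh p$.

*Step 1: factorization of the exponent.* Let $\Pi_p$ be the measure with density $2|\sinh(p-u)|/\sinh^2p$ on the interval between $0$ and $p$, and let $\Pi_0$ be the unit mass at zero. The total mass of $\Pi_p$ is $2(\cosh p-1)/\sinh^2p=1-\tanh^2(p/2)$. Define
$$\Pi=\int\Pi_{p(x)}\,\rho(dx),\qquad M(\zeta)=\int e^{\zeta u}\,\Pi(du),\qquad\varepsilon=\int\tanh^2\frac p2\,d\rho,\qquad A=\frac{r\varepsilon}2 .$$

Since $\int_{|x|>1}e^{\lambda|\psi|}x^{-2}d\rho<\infty$, formula (4.4) extends to $\mathbf Ee^{zX}$ for $|\operatorname{Re}z|\le\lambda$ [Sato (1999), Theorem 25.17]. Insert into it the identity
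$$e^{\zeta p}=\cosh p+\zeta\sinh p+(\zeta^2-1)\int_0^p\sinh(p-u)e^{\zeta u}du .$$
For $|\operatorname{Re}\zeta|\le1$ we get
$$\mathbf Ee^{\lambda\zeta X}=\exp\Big(\frac{r\zeta^2}2-A+W(\zeta)\Big),\qquad W(\zeta)=\frac r2(\zeta^2-1)\big(M(\zeta)-1\big).\tag{6.3}$$
From now on $\zeta=1+i\tau$ with $\tau$ real. As $W(\pm1)=0$ and $|\mathbf Ee^{\pm\lambda\zeta X}|\le\mathbf Ee^{\pm\lambda X}$,
$$\operatorname{Re}W(\pm\zeta)\le r\tau^2/2.\tag{6.4}$$

*Step 2: bounds for $M$.* Put $a_0=\int\cosh u\,d\Pi$, $a_1=\int\sinh u\,d\Pi$ and $a_2=\int u^2\cosh u\,d\Pi$. We claim that
$$1-\varepsilon\le a_0\le1,\qquad a_1^2\le a_2,\qquad a_1^2\le\tfrac49\varepsilon,\qquad a_2+\tfrac34a_1^2\le\varepsilon.\tag{6.5}$$
The first bound holds because $\Pi$ has mass $1-\varepsilon$ and $\int\cosh u\,d\Pi_p=p/\sinh p\le1$. The second follows from the Cauchy–Schwarz inequality, $a_0\le1$ and $|\tanh u|\le|u|$.

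For the other two, direct integration gives
$$\sinh^2p\,\Big(\int\sinh u\,d\Pi_p\Big)^2=(p\coth p-1)^2\le\frac{p^4}9,$$
$$\sinh^2p\int u^2\cosh u\,d\Pi_p=\frac{p^3\sinh p}3-\frac{p^2\cosh p}2+\frac{p\sinh p}2\le(\cosh p-1)^2-\frac{p^4}{12}.$$
To check the last inequality, compare the coefficients of $p^k/k!$ for even $k\ge4$. They are $k(k-2)(2k-5)/6$ on the left and $2^{k-1}-2$ in $(\cosh p-1)^2$. These equal $4$ and $6$ for $k=4$, and the first is smaller for all $k\ge6$.

Now use $(\cosh p-1)^2=\sinh^2p\,\tanh^2(p/2)\ge p^4/4$, integrate with respect to $\rho$, and apply Jensen's inequality to $a_1^2$. This proves (6.5).

Next, $|M(\pm\zeta)|\le M(\pm1)=a_0\pm a_1$ and $1-\cos\tau u\le\tau^2u^2/2$. Hence
$$|M(\pm\zeta)-1|^2\le(a_0\pm a_1-1)^2+\tau^2\int u^2e^{\pm u}d\Pi .$$
Averaging over the two signs gives
$$\tfrac12\big(|M(\zeta)-1|^2+|M(-\zeta)-1|^2\big)\le\varepsilon^2+a_1^2+\tau^2a_2.\tag{6.6}$$

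*Step 3: inversion and the linear term.* Laplace inversion gives, for real $y$,
$$|y|^r=\frac{\Gamma(r+1)}{\pi\lambda^r}\int_{\mathbf R}\cosh(\lambda\zeta y)\,\zeta^{-r-1}d\tau .$$
Put $\mathcal K(\tau)=N_r^{-1}e^{r(\zeta^2-1)/2}\zeta^{-r-1}$. By Fubini's theorem and (6.3),
$$\frac{\mathbf E|X|^r}{m_r}=e^{-A}\int\mathcal K\,\frac{e^{W(\zeta)}+e^{W(-\zeta)}}2\,d\tau,\qquad f(u):=\frac{G(u/\lambda)}{m_r}=\int\mathcal K\cosh(\zeta u)\,d\tau.\tag{6.7}$$
In particular $\int\mathcal K\,d\tau=1$. By (6.1), $f''-f=-uf'/r$, and this vanishes at $u=0$. Since $uf'(u)\ge0$,
$$\int\mathcal K\,\frac{W(\zeta)+W(-\zeta)}2\,d\tau=\frac r2\int(f''-f)\,d\Pi=-\frac12\int uf'(u)\,d\Pi\le0.\tag{6.8}$$

*Step 4: the remainder.* We have $e^W-1-W=W^2\int_0^1(1-s)e^{sW}ds$. For $W=W(\pm\zeta)$, inequality (6.4) therefore gives
$$|\mathcal K|\,|e^W-1-W|\le N_r^{-1}(1+\tau^2)^{-(r+1)/2}\,\omega(r\tau^2/2)\,|W|^2 .$$
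Here $|W(\pm\zeta)|^2=r^2\tau^2(1+\tau^2/4)|M(\pm\zeta)-1|^2$. Combining this with (6.6)–(6.8),
$$\frac{\mathbf E|X|^r}{m_r}\le e^{-A}\Big(1+\frac r2I_0(r)\varepsilon^2+\frac r2\big(I_0(r)a_1^2+I_1(r)a_2\big)\Big).$$

By Lemma 6.3, $I_0(r)\le r/4$, so $\frac r2I_0(r)\varepsilon^2\le A^2/2$. For the last term, write $I_0a_1^2+I_1a_2=(I_0+I_1)a_1^2+I_1(a_2-a_1^2)$. Lemma 6.3 and (6.5) show that this is at most
$$0.95a_1^2+0.83a_2\le0.83\varepsilon+\big(0.95-\tfrac34\cdot0.83\big)\tfrac49\varepsilon\le\varepsilon .$$
Therefore $\mathbf E|X|^r/m_r\le e^{-A}(1+A+A^2/2)\le1$. $\square$

**Lemma 6.5.** *If $r=1$ or $r>2$, no function $d$ satisfies (5.1).*

**Proof.** We integrate the risk against increasingly flat priors, in the manner of Blyth (1951).

Let $T_\alpha$ have the gamma law with shape $\alpha$ and rate $1$. By Stirling's formula, the density of $(T_\alpha-\alpha)/\sqrt\alpha$ is the standard normal density times
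$$1+\frac{H_3}{3\sqrt\alpha}+\frac1\alpha\Big(\frac{H_4}4+\frac{H_6}{18}\Big),$$
up to a remainder that is $o(1/\alpha)$ in $L_1$ with any polynomial weight. Here $H_k$ are the Hermite polynomials. By (6.1), the derivatives of $G$ at zero of orders $2$, $4$, $6$ are $rm_r$, $r(r-2)m_r$, $r(r-2)(r-4)m_r$. So, locally uniformly in $c$,
$$\frac{\mathbf E|T_\alpha-\alpha-c|^r}{\alpha^{r/2}m_r}=1+\frac r\alpha\Big(\frac12\Big(c-\frac{r-2}3\Big)^2+\frac{5(r-2)}{36}+o(1)\Big).$$
By convexity, the minimizing $c$ tends to $(r-2)/3$. Take $\alpha=j+1-r/2$ and use $\alpha^{r/2}\Gamma(\alpha)/j!=1-r(r-2)/(8j)+o(1/j)$. As $j\to\infty$,
$$\gamma_j:=\min_d\frac1{j!}\int_0^\infty\theta^{j-r/2}e^{-\theta}|\theta-d|^rd\theta=m_r\Big(1+\frac{r(r-2)+o(1)}{72j}\Big).\tag{6.9}$$
Below, $b=1+\varepsilon$ with $0<\varepsilon\le1$, and $j_0$ is a large fixed integer.

*The case $r>2$.* Multiply (5.1) by $\theta^{-r/2}e^{-\varepsilon\theta}$ and integrate over $\theta>0$. We get
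$$\sum_{j\ge j_0}b^{-j-1-r/2}\gamma_j\le m_r/\varepsilon .$$
As $\varepsilon\to0$, we have $\sum_{j\ge j_0}b^{-j-1-r/2}=1/\varepsilon+O(1)$ and $\sum_{j\ge j_0}b^{-j}/j\to\infty$. This contradicts (6.9).

*The case $r=1$.* The correction in (6.9) is now negative, so we place the prior on the lattice $\Lambda=\{2/3,5/3,\dots\}$. Let $f_j$ be the gamma density with shape $j+1/2$ and rate $b$, and put $c_j=b^{-j-1/2}\Gamma(j+1/2)/j!$. Multiply (5.1) by $\theta^{-1/2}e^{-\varepsilon\theta}$ and sum over $\Lambda$:
$$\sum_{j\ge j_0}c_j\min_d\sum_{\theta\in\Lambda}f_j(\theta)|\theta-d|\le m_1/\varepsilon+O(1).\tag{6.10}$$

In what follows, asymptotics in $j$ are uniform in $\varepsilon$. The convex function $\Psi_j(d)=\int f_j(\theta)|\theta-d|\,d\theta$ is minimal at $\mu_j=(j+1/6+o(1))/b$, and $c_j\Psi_j(\mu_j)=b^{-j-3/2}\gamma_j$. Put $p_j=\max f_j\sim b/\sqrt{2\pi j}$. Since $\Psi_j''=2f_j$,
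$$\Psi_j(\mu_j+x)\ge\Psi_j(\mu_j)+(1+o(1))\,p_j\min(x^2,|x|).$$

The minimum in (6.10) is attained at a point $d\in\Lambda$. Apply the Euler–Maclaurin formula on each side of $d$:
$$\sum_{\theta\in\Lambda}f_j(\theta)|\theta-d|=\Psi_j(d)-\frac{f_j(d)}6+O\Big(\int\big(|f_j''|+|\theta-d|\,|f_j'''|\big)d\theta\Big).$$
The remainder is $O(j^{-1}+j^{-3/2}|d-\mu_j|)$. Let $x_j$ be the distance from $\mu_j$ to $\Lambda$. By (6.9) and the last two displays, the $j$-th term of (6.10) is at least
$$m_1b^{-j-3/2}\Big(1+\frac{t_j}j\Big),\qquad t_j=-\frac1{72}+\frac{b^2}2\Big(x_j^2-\frac16\Big)+o(1).$$

For a small fixed $\kappa>0$ and $j_0\le j\le\kappa/\varepsilon$, the distance $x_j$ is close to $1/2$. So $t_j$ is close to $1/36$ there, and we may assume $t_j\ge1/50$. For larger $j$ the $t_j$ are bounded, and $\sum_{j>\kappa/\varepsilon}b^{-j}/j=O(1)$. Hence the left side of (6.10) is at least $m_1/\varepsilon+c\ln(1/\varepsilon)-O(1)$ for some $c>0$. This is a contradiction as $\varepsilon\to0$. $\square$
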